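# Beating tree doubling in the Upgrading Graphical TSP with bounded speed-up

Claude

*Autonomous unpublished manuscript*

**Keywords:** GTSP; Edge upgrading; Approximation algorithms; Integrality gap

**Abstract.** In the Upgrading Graphical Traveling Salesman Problem, a budget is spent on shortening edges of a graph so that a closed walk through all its vertices is as short as possible. Leaving an edge unchanged is free, and each upgrade is paid only once, so doubling a budgeted spanning tree gives a $(2+\varepsilon)$-approximation. We ask whether the factor 2 can be beaten without exceeding the budget. The answer depends on the *speed-up*, the largest factor by which an upgrade shortens an edge. For every fixed integer $\gamma\ge2$, we give a deterministic polynomial-time algorithm with ratio $2-10^{-6}\gamma^{-4}$ for the instances of speed-up at most $\gamma$. The graph, lengths, prices and number of levels are otherwise arbitrary. With unbounded speed-up, no constant ratio below 2 is possible unless P = NP. For every $\gamma\ge71$, the linear relaxation of Landete, Plana, Sainz-Pardo and Sanchis has integrality gap at least 2, even with all their families of inequalities, so our guarantee cannot be proved against their bound.

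## 1. Introduction

When a network is improved for a vehicle that must visit all its nodes, two kinds of cost appear. Travel time is spent at every traversal of a road, whereas the work on the road is paid once. A planner with a tight budget is therefore drawn to improve a spanning tree and travel each of its edges in both directions. Closing cycles would save travel, but it takes more edges, and the money to improve them may be gone.

Network upgrading has long been studied from the point of view of complexity and approximation (Paik and Sahni, 1995; Drangmeister et al., 1998; Saharoy and Sen, 2014). Spanning trees are well understood. Ravi and Goemans (1996) used Lagrangian relaxation to obtain an approximation scheme for the shortest spanning tree under a budget, and Hassin and Levin (2004) made it efficient.

The Graphical Traveling Salesman Problem (GTSP) of Cornuéjols et al. (1985) has a $3/2$-approximation by Christofides (1976) and Serdyukov (1978). This ratio also holds against the linear relaxation (Wolsey, 1980), and it was slightly improved by Karlin et al. (2021). For tours with two criteria, Glaßer et al. (2009) give algorithms that count both criteria at every traversal and approximate both, so they do not respect a budget.

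Landete et al. (2023) joined the two subjects in the Upgrading GTSP (U-GTSP), for which they gave a polyhedral study and a branch-and-cut algorithm. We know of no published analysis of its approximability. If an upgrade shortens an edge by a factor of at most $\gamma$, the results above yield the ratio $\min\{2,1+\gamma/2\}+\varepsilon$ (see Remark 1). From $\gamma=2$ on, they give nothing better than tree doubling. The benchmark instances of Landete et al. have $\gamma=4$, and in their applications, such as repaving or paying a toll, one expects $\gamma$ to be a constant.

In this work we show that tree doubling can be beaten, within the budget, for every constant $\gamma$. We also show that some bound on $\gamma$ is needed unless P = NP, and that for $\gamma\ge71$ the known linear relaxation cannot certify any constant ratio below 2. The improvement is small and the running time is a polynomial of very high degree, so the result is of a theoretical nature.

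Contracting long cycles until their absence gives a lower bound is an idea of Khuller et al. (1995) for unweighted connectivity problems. Completing a long cycle with a doubled tree is common for the unweighted TSP (see, for example, Iwata et al., 2014). A recent preprint (arXiv:2612.07810) breaks the factor 2 for 2-edge-connected spanning subgraphs when all the costs are within a constant factor of each other. Our assumption only compares the levels of a single edge, and different edges may have unrelated lengths.

The main difficulty is that an optimal tour may be close to one cheap spanning tree while the algorithm holds a very different one. We overcome it with a dichotomy. Either some cheap tree has a long fundamental cycle, which can be found by dynamic programming, or parity correction costs about the same in all cheap trees. In the second case, one join computation in the current tree recovers a fixed fraction of the saving of the optimal tour. A logarithmic barrier keeps all the steps within the budget.

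Section 2 defines the problem and states the main theorem. Section 3 contains the two negative results. Section 4 reduces the problem to instances with short edges, Section 5 describes the algorithm, and Section 6 proves its guarantee. Section 7 lists some open questions.

## 2. The problem

An instance consists of a connected undirected graph $G=(V,E)$, a budget $T\ge0$ and $K$ levels for each edge $e$. The levels have lengths $c_e^1\ge\dots\ge c_e^K\ge0$ and prices $0=\alpha_e^1\le\dots\le\alpha_e^K$, and all data are rational. The U-GTSP asks for a level for each edge, with total price at most $T$, and a closed walk that visits all the vertices and has minimum length at these levels. This minimum is denoted by $\mathrm{OPT}$. The instance has *speed-up at most $\gamma$* if $c_e^1\le\gamma c_e^K$ for all $e$.

**Theorem 1.** *For every fixed integer $\gamma\ge2$ there is a deterministic polynomial-time algorithm that, given a U-GTSP instance of speed-up at most $\gamma$, finds a solution of price at most $T$ and length at most $(2-10^{-6}\gamma^{-4})\,\mathrm{OPT}$.*

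As in Theorem 20 of Landete et al. (2023), we may replace each edge by $K$ parallel edges, each with one length $c_e$ and one price $\alpha_e$. A *tour* is then a connected spanning multiset of edges with all degrees even. Its length counts multiplicities and its price does not. It is *feasible* if its price is at most $T$. A feasible tour gives a U-GTSP solution that is no longer: merge the copies of each original edge into the highest level used.

We use this multigraph form everywhere except in Section 3. An edge is *free* if its price is 0. The bound on the speed-up says that each edge $e$ has a parallel free edge $\bar e$, its *twin*, with

$$c_{\bar e}\le\gamma c_e. \tag{1}$$

A free edge is its own twin. Removing pairs of traversals shows that some optimal tour uses each edge at most twice.

For a vector $q$ and a set or multiset $A$ of edges, we write $q(A)=\sum_{e\in A}q_e$. The cut of $S\subset V$ is $\delta(S)$, and $G/A$ is obtained by contracting the edges of $A$. For a tree $F$ and an edge $f$, $F[f]$ is the path in $F$ between the ends of $f$. In particular, $F[f]=\{f\}$ if $f\in F$.

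A *$U$-join* is an edge set whose set of odd-degree vertices is $U$, and an *even set* is an $\emptyset$-join. A spanning tree contains exactly one $U$-join when $|U|$ is even. A $U$-join of minimum weight can be found in polynomial time for weights of arbitrary sign (Edmonds and Johnson, 1973; Schrijver, 2003, Chapter 29).

**Remark 1.** An optimal tour contains a spanning tree of price at most $T$. The scheme of Hassin and Levin (2004) therefore finds a spanning tree of price at most $T$ and length at most $(1+\varepsilon)\mathrm{OPT}$. Doubling it gives a feasible tour. Alternatively, its parities can be corrected with a join of free edges, of length at most $\gamma\,\mathrm{OPT}/2$. After rescaling $\varepsilon$, the better tour has ratio $\min\{2,1+\gamma/2\}+\varepsilon$.

## 3. Two barriers at the factor 2

### 3.1. Unbounded speed-up

Bazgan et al. (1999) proved the following. Unless P = NP, there is no $\varepsilon>0$ for which a polynomial-time algorithm finds a path with at least $\varepsilon n$ vertices in every cubic Hamiltonian graph with $n$ vertices.

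**Theorem 2.** *Unless P = NP, the U-GTSP with unrestricted speed-up has no polynomial-time $(2-\varepsilon)$-approximation for any $\varepsilon>0$, even if $K=2$.*

**Proof.** Take a cubic Hamiltonian graph with $n>2/\varepsilon$ vertices. Set $c_e^1=2n$, $c_e^2=\alpha_e^2=1$ and $T=n$, so that $\mathrm{OPT}=n$. A solution of length at most $(2-\varepsilon)n$ uses only upgraded edges, and hence at most $n$ different edges. They do not form a tree, because the length would then be at least $2n-2$. So there are $n$ of them and they contain a single cycle $C$. The edges outside $C$ are traversed at least twice, which gives $2n-|C|\le(2-\varepsilon)n$. Thus $|C|\ge\varepsilon n$. ♦

### 3.2. The linear relaxation

The formulation of Landete et al. (2023) has variables $x_e^k,y_e^k\ge0$, indicating that $e$ is traversed once or twice at level $k$. It minimizes $\sum c_e^k(x_e^k+2y_e^k)$. Write $x_e=\sum_kx_e^k$ and $y_e=\sum_ky_e^k$. Let $\mathrm{LP}$ be the optimum subject to $x_e+y_e\le1$, the budget constraint $\sum\alpha_e^k(x_e^k+y_e^k)\le T$, and all their families of inequalities:

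- *Connectivity:* $(x+2y)(\delta(S))\ge2$ for $\emptyset\ne S\subsetneq V$.
- *Parity:* $x(\delta(S)\setminus W)+\sum_{e\in W}(1-x_e)\ge1$ for $W\subseteq\delta(S)$ with $|W|$ odd.
- *$p$-connectivity:* $(x+2y)(\delta(S_0))+2(x+y)(E')\ge2p$ for each partition $S_0,\dots,S_p$ of $V$, where $E'$ consists of the edges joining two different sets among $S_1,\dots,S_p$.
- *Cover:* $\sum_{e\in W}\sum_{k\ge k_e}(x_e^k+y_e^k)\le|W|-1$ whenever $\sum_{e\in W}\alpha_e^{k_e}>T$.
- *Cost-based:* the variables of two (three) different edges at given levels add up to at most 1 (2), whenever other levels of the same edges give a strictly smaller length at no higher price. The lifted versions combine several such pairs of levels.

**Theorem 3.** *For every $\gamma\ge71$ and $\varepsilon>0$ there is an instance with $K=2$ and speed-up $\gamma$ such that $\mathrm{OPT}\ge(2-\varepsilon)\mathrm{LP}$.*

**Proof.** We use a classical construction of cubic graphs without long cycles (Bondy and Simonovits, 1980). Let $G_0$ be the Petersen graph, whose edges have *generation* 0, and let $R$ be $G_0$ minus one vertex. The graph $G_i$ arises from $G_{i-1}$ by replacing every vertex with a copy of $R$ and attaching its three edges to the three vertices of degree 2. The new edges have generation $i$. Every $G_i$ is cubic and 3-edge-connected.

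In $G_h$, give each edge of generation $i$ the value $c_e=9^{-i}$, and set

$$c_e^1=\gamma c_e,\qquad c_e^2=\alpha_e^2=c_e,\qquad T=\tfrac23c(E)=10+\tfrac{80}{9}h.$$

A minimum spanning tree for $c$ takes 8 of the 12 edges of each copy of $R$ and 9 edges of generation 0. Its value is $T-1$.

Let $x_e^2=2/3$ for all $e$, with all other variables zero. This point has length and price $T$. Every cut has at least three edges, so the connectivity and parity inequalities hold. The left-hand side of a $p$-connectivity inequality equals $\sum_{i=1}^px(\delta(S_i))\ge2p$. Every cover has $|W|\ge3$, so $2|W|/3\le|W|-1$. Finally, level 2 cannot be shortened, so in each cost-based inequality one of the edges appears only at level 1 and contributes zero. Hence $\mathrm{LP}\le T$.

Consider now a cycle $C$ of $G_h$ whose longest edge has generation $i$. Each vertex of $G_j$ represents a vertex set of $G_h$ with a cut of three edges. Thus, for $j\ge i$, the cycle $C$ contracts to a cycle of $G_j$, say with $n_j$ vertices. The Petersen graph is not Hamiltonian. It follows that $n_i\le9$, and that a path in $R$ between two vertices of degree 2 has at most 8 vertices. So $n_{j+1}\le8n_j$, and $C$ has at most $7n_j$ edges of generation $j+1$. Therefore

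$$c(C)\le9^{-i}\Big(9+\sum_{k\ge0}63\cdot8^k\,9^{-k-1}\Big)=72\cdot9^{-i}.$$

Take an optimal solution that traverses each edge at most twice. Let $H$ be its set of edges and $X$ the set of those traversed once. Split $X$ into edge-disjoint cycles and delete a longest edge from each. What remains of $H$ is connected, so $c(H)\ge T-1+c(X)/72$. The edges of $H$ that are not upgraded have value at least $c(H)-T$. Since $\gamma+1\ge72$,

$$\mathrm{OPT}\ge2c(H)-c(X)+(\gamma-1)\big(c(H)-T\big)\ge2T-\gamma-1.$$

The result follows by letting $h$ grow. ♦

Every price in these instances is a vanishing fraction of the budget, so the gap is not caused by a few expensive upgrades.

## 4. Preprocessing

From now on $\gamma\ge2$ is a fixed integer, and

$$\eta=10^{-6}\gamma^{-4},\qquad s=\eta^3,\qquad\sigma=\frac{s^3}{2\gamma},\qquad\beta=\frac1{128\gamma}.$$

We assume $\mathrm{OPT}>0$. Otherwise, by (1), the free edges of length 0 contain a spanning tree, which we double. An instance is *fine* if $T>0$ and $\sigma/|E|\le c_e\le s^3$ for all $e$.

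**Theorem 4.** *One can construct in polynomial time a list of fine instances satisfying (1), whose feasible tours can be converted into feasible tours of the given instance. For at least one of them, the optimum is at least 1 and every $\rho$-approximate tour is converted into a $\rho(1+s^3)$-approximate tour.*

**Proof.** The optimum lies between the smallest positive length and $2c(E)$. By trying polynomially many powers of 2, we may scale the lengths so that $1\le\mathrm{OPT}\le2$. We also try every set $B$ of at most $2/\sigma$ edges with lengths in $(\sigma,2]$ and $\alpha(B)\le T$. For each choice we proceed as follows.

1. Delete the edges longer than $\gamma\sigma$, and the non-free edges longer than $\sigma$.
2. For each $e\in B$, join its ends by a new path of $\lceil c_e/\sigma\rceil$ free edges of equal length and total length $c_e$.
3. Subtract $\alpha(B)$ from $T$. If the result is 0, delete all non-free edges and set $T=1$.
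4. Add $\sigma/m$ to every length, where $m$ is the current number of edges.

Disconnected instances are discarded. The twin of each remaining edge survives, and step 4 preserves (1). All lengths are at most $(\gamma+1)\sigma\le s^3$, so the instance is fine.

In a tour of the new instance, the edges of the path built for $e$ have multiplicities of the same parity. If all are used, replace them by $e$ with the smallest of these multiplicities. If one is unused, delete the path. This gives a feasible tour of the scaled instance that is no longer. In particular, the new optimum is at least 1 for the right scaling.

Suppose also that $B$ is the set of edges longer than $\sigma$ in an optimal tour with multiplicities at most 2. That tour carries over to the new instance, with length at most $\mathrm{OPT}+2\sigma\le(1+s^3)\mathrm{OPT}$. ♦

## 5. A local search algorithm

Throughout this section the instance is fine. We first define the states of the search and then its four moves.

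### 5.1. States and potential

A *state* is a pair $(Z,F)$ with three properties:

- $Z$ is a multiset of edges, each lying on a cycle of $(V,Z)$. Two parallel copies count as a cycle.
- $F\subseteq E$ is a spanning tree of $G/Z$.
- The price $\pi=\alpha(Z)+\alpha(F)$ is smaller than $T$.

Adding an even set of $G/Z$ to $Z$ preserves the first property, because each cycle of $G/Z$ extends to a cycle through the components of $Z$. The *value* and the *potential* of a state are

$$\mathrm{val}=\tfrac74c(Z)+2c(F),\qquad\Psi=\mathrm{val}+s\ln\frac{T}{T-\pi}.$$

Note that $0\le\mathrm{val}\le\Psi$.

**Theorem 5.** *From any state one can compute in polynomial time a feasible tour of length at most $\mathrm{val}-c(Z)/4$.*

**Proof.** Let $U$ be the set of odd-degree vertices of $Z$, and let $W$ be a uniformly random even subset of $Z$. Each element of $Z$ lies on a cycle, so it belongs to $W$ with probability $1/2$. As $Z\setminus W$ is a $U$-join, a shortest $U$-join in $Z$ has length at most $c(Z)/2$. Together with $Z$ and two copies of $F$, it forms a tour of price at most $\pi$ and length at most $\frac32c(Z)+2c(F)$. ♦

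Each state defines a multiplier and Lagrangian weights

$$\lambda=\frac{s}{T-\pi},\qquad b_e=2c_e+\lambda\alpha_e\quad(e\in E).$$

Suppose that the price changes by $d$, where $|\lambda d|\le s/2$. Then it remains below $T$, and the logarithmic term of $\Psi$ changes by

$$-s\ln(1-\lambda d/s)\le\lambda d+(\lambda d)^2/s. \tag{2}$$

### 5.2. Downgrades and exchanges

**Move 1.** If some $e$ in $Z$ or $F$ has $\lambda\alpha_e>3\gamma c_e$, replace it with its twin.

When Move 1 does not apply, we have

$$b_e\le4\gamma c_e\quad\text{for all $e$ in $Z$ or $F$}. \tag{3}$$

**Move 2.** If Move 1 does not apply, and there are an edge $f$ of $G/Z$ and an edge $e\in F[f]$ with $b_e>(1+s)b_f$, replace $e$ with $f$ in $F$.

**Theorem 6.** *Moves 1 and 2 produce states and decrease $\Psi$ by at least $s\sigma/(2|E|)$.*

**Proof.** In Move 1 the value grows by at most $2\gamma c_e$, and the price falls by more than $3\gamma c_e/\lambda$. The logarithmic term is increasing in the price. So, by (2), $\Psi$ changes by at most

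$$2\gamma c_e-3\gamma c_e+9\gamma^2c_e^2/s\le-c_e.$$

In Move 2 we have $|\lambda d|\le b_e\le4\gamma s^3$ by (3). Hence (2) applies, and $\Psi$ changes by at most

$$b_f-b_e+b_e^2/s\le-sb_e/2+4\gamma s^2b_e\le-sb_e/4\le-sc_e/2.$$

In both cases $c_e\ge\sigma/|E|$. ♦

A state is *stable* if neither move applies. In a stable state we define

$$w_e=\begin{cases}b_e/(1+s)&\text{if }e\in F,\\ b_e&\text{otherwise.}\end{cases}$$

Then $w_e\le w_f$ whenever $e\in F[f]$, so $F$ is a minimum spanning tree of $G/Z$ for $w$.

### 5.3. Even sets

Form an auxiliary multigraph on the vertices of $G/Z$. It consists of $F$ and, for every non-loop edge $f$ of $G/Z$, a separate copy of $\bar f$. We write its even sets as $J\cup A$, where $J\subseteq F$ and $A$ consists of copies.

**Move 3.** If the state is stable and some even set has $c(J)>7c(A)$, add $J\cup A$ to $Z$. Replace $F$ with a spanning tree of the new contraction contained in $F\setminus J$.

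**Theorem 7.** *Move 3 can be tested and performed in polynomial time. It produces a state, and it decreases both $\Psi$ and the number of vertices of $G/Z$.*

**Proof.** Compute an even set of minimum weight, with weights $-c$ on $F$ and $7c$ on the copies. The move applies exactly when this minimum is negative. The copies are free, so the price does not grow. The value changes by at most $\frac74c(A)-\frac14c(J)<0$. Finally, $J\ne\emptyset$. ♦

If Move 3 does not apply to a stable state, then every non-loop edge $f$ of $G/Z$ satisfies

$$c(F[f])\le7c_{\bar f}\le7s^3. \tag{4}$$

### 5.4. Long cycles

Move 3 only looks at the current tree. The last move looks at all the trees that become minimum when the weights are rounded.

Fix a stable state and a *shift* $\theta>0$. Put $\tau_j=\theta(1+\beta)^j$ for $j\in\mathbb Z$. An edge has *class* $j$ if $\tau_j\le w_e<\tau_{j+1}$. Increasing $\theta$ until some $\tau_j$ first meets an edge weight does not change the classes. Hence every possible ordered partition into classes is obtained with $\theta\in\{w_e:e\in E\}$.

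The *$j$-clusters* are the components of the subgraph of $G/Z$ formed by all its vertices and the edges of classes below $j$. Let $Q_j$ be the multigraph whose vertices are the $j$-clusters and whose edges are the edges of class $j$ between different clusters. An edge is *tight* if it belongs to some $Q_j$.

A *light tree* is the union of one maximal forest of each $Q_j$. Light trees are spanning trees of $G/Z$, they are the bases of a matroid, and they all have the same number of edges in each class. Every minimum spanning tree for $w$ is light, and in particular $F$ is light.

Two edges $e,e'$ of the same class satisfy

$$b_e\le(1+s)(1+\beta)\,b_{e'}<2b_{e'}. \tag{5}$$

The twin of a tight edge $e$ is not in a lower class, since otherwise both ends of $e$ would lie in one cluster. Thus $b_e<2b_{\bar e}=4c_{\bar e}$, and by (1),

$$b_e\le4\gamma c_e\quad\text{for every tight edge }e. \tag{6}$$

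A *long pair* $(F',f)$ consists of a light tree $F'$ and a tight edge $f$ such that

$$c(F'[f])>16\,b_f.$$

This forces $f\notin F'$.

**Theorem 8.** *For a stable state and a shift $\theta\in\{w_e:e\in E\}$, one can find a long pair in polynomial time or decide that there is none.*

**Proof.** Let $q=128\gamma$. We first test whether some $Q_j$ has a cycle with more than $q$ edges. For this, enumerate its simple paths with $q$ edges, and check whether their ends remain connected when their inner vertices are deleted.

Suppose that such a cycle exists. Let $f$ be one of its edges, and extend the others to a light tree $F'$. By (5) and (6), each of them has length greater than $b_f/(8\gamma)$. They all lie on $F'[f]$, so $(F',f)$ is a long pair.

Suppose now that no $Q_j$ has such a cycle. For vertices $u,v$ of $G/Z$, let $\ell(u,v)$ be the largest length of the $u$–$v$ path in a light tree. It suffices to compute these values together with trees attaining them, and to compare $\ell(u,v)$ with $16b_f$ for each tight edge $f=uv$.

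We process the nonempty classes in increasing order, starting from $\ell(u,u)=0$. Assume that $\ell$ is known inside each $j$-cluster. Let $u$ and $v$ lie in different $j$-clusters of one component of $Q_j$. A light tree induces a spanning tree in each $j$-cluster. These subtrees and its forest in $Q_j$ can be chosen independently of each other. Therefore

$$\ell(u,v)=\max\Big\{\ell(u,u_1)+\sum_{i=1}^kc_{e_i}+\sum_{i=1}^{k-1}\ell(v_i,u_{i+1})+\ell(v_k,v)\Big\}. \tag{7}$$

The maximum is over the simple paths $e_1,\dots,e_k$ of $Q_j$ from the cluster of $u$ to that of $v$, where $e_i$ is traversed from its end $u_i$ to its end $v_i$.

Call a walk in $Q_j$ *locally simple* if each of its subwalks with at most $q$ edges is a simple path. If such a walk repeated a vertex, its shortest closed subwalk would be a cycle with more than $q$ edges. So the locally simple walks are exactly the simple paths.

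Consider the digraph whose nodes are the oriented simple paths of $Q_j$ with at most $q$ edges. An arc appends one edge, and drops the first edge if there would be more than $q$. This digraph has polynomial size. It is acyclic, because a directed cycle would give arbitrarily long locally simple walks. Each term of (7) depends on at most two consecutive edges. Hence (7) is a longest path problem in an acyclic digraph. ♦

Inequality (2) only controls small changes in the price, so we need a long pair whose path is short in absolute terms. We obtain one by passing between two light trees one exchange at a time, as Ravi and Goemans (1996) do with optimal Lagrangian trees.

**Theorem 9.** *Suppose that the state is stable and Move 3 does not apply. From any long pair one can compute in polynomial time a long pair $(F',f)$ with $c(F'[f])\le129\gamma s^3$.*

**Proof.** Join $F$ to the tree of the given pair by a sequence of light trees $F=F_0,F_1,\dots$, each obtained from the previous one by one exchange. Let $F_i$ be the first that belongs to a long pair, say $(F_i,f)$. If $i=0$, the bound follows from (4).

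Otherwise $F_i=F_{i-1}-e+g$, where $g$ is tight and $e\in F_{i-1}[g]$. Then

$$F_i[f]\subseteq F_{i-1}[f]\cup F_{i-1}[g]\cup\{g\}.$$

The tree $F_{i-1}$ is in no long pair, so (6) gives $c(F_i[f])\le16b_f+16b_g+c_g\le129\gamma s^3$. ♦

**Move 4.** Suppose that Moves 1–3 do not apply and that some shift has a long pair. Take $(F',f)$ as in Theorem 9 and put $P=F'[f]$. Extend $P$ to a light tree by adding a set $F''\subseteq F\setminus P$. Add $P\cup\{f\}$ to $Z$ and replace $F$ with $F''$.

**Theorem 10.** *Move 4 produces a state, and it decreases both $\Psi$ and the number of vertices of $G/Z$.*

**Proof.** The set $P\cup\{f\}$ is a cycle of $G/Z$ with at least two edges, and $F''$ is a spanning tree of the new contraction. Let $D=F\setminus F''$. The sets $P$ and $D$ have the same number of edges in each class. By (5) and (6),

$$b(P)-b(D)\le(s+\beta)\,b(P)\le2\beta\cdot4\gamma\,c(P)=c(P)/16.$$

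The price changes by $d=\alpha(P)+\alpha_f-\alpha(D)$. Since $b_f<c(P)/16$ and $b(D)\le2b(P)$, we have $|\lambda d|\le2b(P)\le8\gamma c(P)$. By Theorem 9, it follows that $|\lambda d|\le s/2$ and

$$(\lambda d)^2/s\le64\gamma^2\cdot129\gamma s^2\,c(P)\le c(P)/16.$$

Thus the price remains below $T$. The value changes by $\frac74(c(P)+c_f)-2c(D)$. By (2), $\Psi$ changes by at most

$$b(P)-b(D)+b_f-\frac{c(P)}4+\frac{(\lambda d)^2}{s}\le-\frac{c(P)}{16}<0.\qquad♦$$

### 5.5. The complete procedure

**Algorithm 1.**

*Input:* a fine instance. *Output:* a feasible tour.

1. Let $Z=\emptyset$ and let $F$ be a shortest spanning tree of free edges.
2. While one of Moves 1–4 applies, perform the first that does and recompute $\lambda$ and $b$.
3. Return the tour of Theorem 5.

**Corollary 1.** *For fixed $\gamma$, Algorithm 1 runs in polynomial time.*

**Proof.** Initially $\Psi\le2|V|s^3$. The potential is nonnegative and never increases, so Theorem 6 bounds the number of Moves 1 and 2 by $O(|V||E|)$. There are fewer than $|V|$ Moves 3 and 4. Each move is found in polynomial time, trying at most $|E|$ shifts for Move 4. The logarithm appears only in the analysis, and all the numbers computed are rationals of polynomial size. ♦

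## 6. The approximation guarantee

Consider a fine instance with $\mathrm{OPT}\ge1$. Fix an optimal tour that traverses the edges of $X$ once, those of $Y$ twice, and no others. Put $H=X\cup Y$. Then $X$ is even, $H$ is connected and spanning, $\alpha(H)\le T$ and $\mathrm{OPT}=c(X)+2c(Y)$.

In a stable state, the *excess* of this tour is

$$\Delta=w(H)-w(F).$$

It is nonnegative, because $H$ contains a spanning tree of $G/Z$. We show that the excess is small unless the algorithm has already gained over $2\,\mathrm{OPT}$, and that a small excess makes a move available. Put $\zeta=3\gamma\sqrt s$.

**Theorem 11.** *Every stable state reached by Algorithm 1 satisfies*

$$\Delta+2c(Y)\le(2+\zeta)\mathrm{OPT}-\mathrm{val}+4\gamma c(Z), \tag{8}$$

$$\mathrm{val}\le(2+\zeta)\mathrm{OPT}. \tag{9}$$

**Proof.** The twins of the edges of $H$ connect $G$, so initially $\Psi\le2\gamma\,\mathrm{OPT}$. Hence $c(F)\le\gamma\,\mathrm{OPT}$ at all times. In a stable state, (3) then gives

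$$w(F)\ge(1-s)\,b(F)\ge b(F)-4\gamma^2s\,\mathrm{OPT}.$$

Moreover, $b(Z)+b(F)\ge\mathrm{val}+\lambda\pi=\mathrm{val}+\lambda T-s$ and $b(Z)\le4\gamma c(Z)$. On the other hand,

$$w(H)\le b(H)\le2c(X)+2c(Y)+\lambda T=2\,\mathrm{OPT}-2c(Y)+\lambda T.$$

Subtracting, and using $\mathrm{OPT}\ge1$, we obtain

$$\Delta+2c(Y)\le(2+5\gamma^2s)\mathrm{OPT}-\mathrm{val}+4\gamma c(Z). \tag{10}$$

Since $5\gamma^2s\le\gamma\sqrt s$, this implies (8).

In the first stable state $Z=\emptyset$, so (10) gives $\mathrm{val}\le(2+\gamma\sqrt s)\mathrm{OPT}$. There Move 1 does not apply, so $\lambda\pi\le3\gamma c(F)\le3\gamma^2\mathrm{OPT}$. As $\ln(1+t)\le\sqrt t$ for $t\ge0$,

$$s\ln\frac T{T-\pi}=s\ln\Big(1+\frac{\lambda\pi}s\Big)\le\sqrt{s\lambda\pi}\le2\gamma\sqrt s\,\mathrm{OPT}.$$

Thus $\Psi\le(2+\zeta)\mathrm{OPT}$ in that state and in all later ones, which proves (9). ♦

**Theorem 12.** *In every stable state there are a shift, a light tree $F^*$ for that shift, and a set $N\subseteq H$ such that $H\setminus N\subseteq F^*$ and $c(N)\le128\gamma\Delta$.*

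**Proof.** For $\tau>0$ let

$$\nu(\tau)=|\{e\in H:w_e\ge\tau\}|-|\{e\in F:w_e\ge\tau\}|,$$

so that $\int_0^\infty\nu(\tau)\,d\tau=\Delta$.

Fix a shift and a class $j$. On the $j$-clusters, the edges of $F$ of class at least $j$ form a spanning tree. Those of $H$ form a connected multigraph, possibly with loops. Its cycle space therefore has dimension $\nu(\tau_j)$. Consequently, removing at most $\nu(\tau_j)$ edges from the class-$j$ edges of $H$ leaves a forest of $Q_j$.

Let $N$ be the set of edges removed in all the classes. Then $H\setminus N$ extends to a light tree $F^*$. An edge of class $j$ has $2c_e\le(1+s)w_e\le(1+\beta)^2\tau_j$, so

$$c(N)\le\frac{(1+\beta)^2}2\sum_j\tau_j\,\nu(\tau_j).$$

Now take $\theta=(1+\beta)^t$, with $t$ uniform in $[0,1)$. The expectation of the last sum is

$$\int_{-\infty}^{\infty}(1+\beta)^r\,\nu\big((1+\beta)^r\big)\,dr=\frac{\Delta}{\ln(1+\beta)}\le\frac{(1+\beta)\Delta}{\beta}.$$

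Since $(1+\beta)^3\le2$, some shift gives $c(N)\le\Delta/\beta=128\gamma\Delta$. ♦

The next result is the dichotomy announced in the introduction. The absence of long pairs lets us transfer the cycles of the optimal tour from the unknown tree $F^*$ to the current tree $F$.

**Theorem 13.** *In the final state of Algorithm 1, $c(X)\le57500\,\gamma^3\Delta$.*

**Proof.** Take the shift, $F^*$ and $N$ of Theorem 12, and work in $G/Z$, where $X$ is still even. Let $J^*=X\setminus N\subseteq F^*$, and let $U$ be its set of odd-degree vertices. The non-loop edges of $X\cap N$ then form a $U$-join as well. Let $A$ be the set of their twin copies in the auxiliary multigraph of Section 5.3.

Let $J$ be the $U$-join contained in $F$. The set $J\cup A$ is even and Move 3 does not apply. Hence

$$c(J)\le7c(A)\le7\gamma\,c(N).$$

The symmetric difference of the paths $F^*[e]$, for $e\in J$, is a $U$-join contained in $F^*$. By uniqueness it equals $J^*$. Every $e\in J$ is tight, because $F$ is light. Move 4 does not apply, so $(F^*,e)$ is not a long pair. Using (6),

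$$c(J^*)\le\sum_{e\in J}c(F^*[e])\le16\,b(J)\le64\gamma\,c(J).$$

Altogether,

$$c(X)\le c(J^*)+c(N)\le449\gamma^2c(N)\le449\cdot128\,\gamma^3\Delta\le57500\,\gamma^3\Delta.\qquad♦$$

**Proof of Theorem 1.** Consider first a fine instance with $\mathrm{OPT}\ge1$. In the final state put $g=(2+\zeta)\mathrm{OPT}-\mathrm{val}$, which is nonnegative by (9). Theorem 13 and (8) give

$$\mathrm{OPT}=c(X)+2c(Y)\le57500\,\gamma^3\big(\Delta+2c(Y)\big)\le57500\,\gamma^3\big(g+4\gamma c(Z)\big).$$

By Theorem 5, the tour returned is feasible and has length at most

$$\begin{aligned}(2+\zeta)\mathrm{OPT}-g-\frac{c(Z)}4&\le(2+\zeta)\mathrm{OPT}-\frac{g+4\gamma c(Z)}{16\gamma}\\&\le\Big(2+\zeta-\frac1{920000\,\gamma^4}\Big)\mathrm{OPT}.\end{aligned}$$

Since $\zeta=3\gamma\eta^{3/2}\le0.002\,\eta$, the ratio is at most $2-1.08\,\eta$.

For an arbitrary instance of speed-up at most $\gamma$, run Algorithm 1 on every instance in the list of Theorem 4, convert the tours, and keep the shortest. By Corollary 1 this takes polynomial time. The result has price at most $T$, and its ratio is at most $(2-1.08\,\eta)(1+s^3)\le2-\eta$. ♦

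## 7. Conclusions

Under a strict budget, and assuming P ≠ NP, the approximation threshold of the U-GTSP is exactly 2 when upgrades may be arbitrarily effective. It is strictly smaller than 2 under every fixed bound on their effect. For speed-up 71 or more, the improvement cannot be certified by the connectivity, parity, $p$-connectivity, cover and cost-based inequalities. The instances of Theorem 3 suggest looking for new inequalities that limit how much length a single cycle can carry.

We have not optimized the constants, and the algorithm is not meant for practical use. Two questions remain open. The first is whether the gain over 2 must tend to zero as $\gamma$ grows, or whether a single ratio below 2 can be reached for all fixed $\gamma$. The second is the size of the integrality gap for small speed-ups, such as the value $\gamma=4$ of the benchmark instances.

## References

Bazgan, C., Santha, M., Tuza, Z., 1999. On the approximation of finding a(nother) Hamiltonian cycle in cubic Hamiltonian graphs. J. Algorithms 31, 249–268.

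Bondy, J.A., Simonovits, M., 1980. Longest cycles in 3-connected 3-regular graphs. Canad. J. Math. 32, 987–992.

*Breaking the factor-two barrier for bounded-cost weighted two-edge-connected spanning subgraph*, 2026. arXiv:2612.07810.

Christofides, N., 1976. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, GSIA, Carnegie Mellon University.

Cornuéjols, G., Fonlupt, J., Naddef, D., 1985. The traveling salesman problem on a graph and some related integer polyhedra. Math. Program. 33, 1–27.

Drangmeister, K.U., Krumke, S.O., Marathe, M.V., Noltemeier, H., Ravi, S.S., 1998. Modifying edges of a network to obtain short subgraphs. Theoret. Comput. Sci. 203, 91–121.

Edmonds, J., Johnson, E.L., 1973. Matching, Euler tours and the Chinese postman. Math. Program. 5, 88–124.

Glaßer, C., Reitwießner, C., Witek, M., 2009. Improved and derandomized approximations for two-criteria metric traveling salesman. ECCC Report TR09-076.

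Hassin, R., Levin, A., 2004. An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection. SIAM J. Comput. 33, 261–268.

Iwata, S., Newman, A., Ravi, R., 2014. Graph-TSP from Steiner cycles. arXiv:1407.2844.

Karlin, A.R., Klein, N., Oveis Gharan, S., 2021. A (slightly) improved approximation algorithm for metric TSP. In: Proc. STOC 2021, pp. 32–45.

Khuller, S., Raghavachari, B., Young, N., 1995. Approximating the minimum equivalent digraph. SIAM J. Comput. 24, 859–872.

Landete, M., Plana, I., Sainz-Pardo, J.L., Sanchis, J.M., 2023. Upgrading edges in the Graphical TSP. Comput. Oper. Res. 159, 106321.

Paik, D., Sahni, S., 1995. Network upgrading problems. Networks 26, 45–58.

Ravi, R., Goemans, M.X., 1996. The constrained minimum spanning tree problem. In: Proc. SWAT 1996, Lecture Notes in Computer Science, vol. 1097, pp. 66–75.

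Saharoy, D., Sen, S., 2014. Approximation algorithms for budget constrained network upgradeable problems. arXiv:1412.3721.

Schrijver, A., 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer.

Serdyukov, A.I., 1978. On some extremal walks in graphs (in Russian). Upravlyaemye Sistemy 17, 76–79.

Wolsey, L.A., 1980. Heuristic analysis, linear programming and branch and bound. Math. Program. Study 13, 121–134.
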